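# An Imry–Ma threshold without detailed balance in excitatory fractal neural networks with random inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study noisy rate neurons connected through Sporns' fractal matrix, where modules of a fixed size are nested and the density of connections drops by a factor $E$ at each level. The synaptic weights are non-negative and bounded, but not small. Each neuron receives a frozen Gaussian input of arbitrarily small positive variance.

We prove that for $E\ge 2\sqrt2$ the network forgets bounded initial conditions at a rate that does not depend on its size. At late times its correlations decay with the hierarchical distance, and its response to a uniform input has no jumps. These statements hold on average over the neurons and the disorder, for all time-dependent weights and inputs chosen independently of the disorder. They are an analogue of the Aizenman–Wehr theorem for a dynamics without detailed balance.

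When the connections are drawn independently, the threshold is sharp. For $2<E<2\sqrt2$, with large enough modules and coupling, suitable time-dependent weights and inputs preserve a memory of the initial conditions for arbitrarily long times. Finally, hysteresis over an interval of inputs is impossible for every $E>2$, while it occurs at strong coupling for $E\le2$.

## 1 Introduction

Cortical neurons form densely connected groups, which are assembled into larger and more sparsely connected ones. Sporns [2] described this organization by a random fractal matrix with a parameter $E$, the factor by which the density of connections falls when the size of a group doubles. A basic question is what such an anatomy implies for the correlations between the neurons, that is, for the functional connectivity.

Fasoli and Faugeras [1] computed these correlations for rate neurons on random topologies, including Sporns' matrix. Their expansion needs weak weights, weak randomness and a moderately steep activation function, and they left the general case open. There a new possibility appears. A strongly coupled network may have several collective states, so that it remembers its initial conditions and stays correlated over all distances. We ask for which $E$ the fractal topology allows this.

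At equilibrium, such questions are answered by the argument of Imry and Ma [3], made rigorous by Aizenman and Wehr [4]. In an Ising chain with couplings $|i-j|^{-s}$, an arbitrarily weak random field destroys long-range order if $s\ge3/2$ [4], while order survives if $1<s<3/2$ [5][6]. In Sporns' network the probability of a connection decays with the exponent $s=\log_2E$, which points to the value $E=2\sqrt2$.

These proofs compare free energies, and a network with directed synapses has none. The difference is real: without detailed balance, two phases can coexist on an open set of parameters [7][8]. Villa Martín, Bonachela and Muñoz [9] conjectured that disorder nevertheless rounds abrupt transitions in low-dimensional systems with absorbing states. Villa Martín, Moretti and Muñoz [10] observed such rounding in simulations of hierarchical brain networks. In another non-equilibrium model, a transition was found to survive random fields in one dimension [11]. We know of no rigorous rounding theorem for non-reversible dynamics on these networks.

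In this article we prove one for excitatory neurons with frozen Gaussian inputs. It holds for $E\ge2\sqrt2$ at every coupling strength (Section 3). For independently drawn connections and time-dependent weights, we show that the threshold cannot be lowered (Section 4). We also show that coexistence on an open set of inputs disappears earlier, as soon as $E>2$ (Section 5).

The free energy is replaced by the following observation. The connections that enter a large block land on a sparse random set of its neurons. The strongest effect they can have is therefore a sparse random change of the frozen inputs. For $E>2\sqrt2$ no statistical test can detect this change, so the dynamics of the block cannot detect it either.

Several ingredients have precedents. Sparse Gaussian mixtures are classical in statistics [12], and couplings based on the Hellinger affinity were used for disordered systems in [13]. Our contraction between scales at $E=2\sqrt2$ is in the spirit of [14]. Trading one parameter for another, as in Section 5, goes back to [15]. Section 4 is inspired by the use of majorities and hierarchies for reliable computation [16][17].

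## 2 Description of the model

We measure time in units of the membrane time constant and consider the system

$$dV_i=\Big[-V_i+\frac1{M_i}\sum_{j=0}^{N-1}T_{ij}\overline J_{ij}(t)S(V_j)+I+I_i(t)+\theta\xi_i\Big]dt+\sigma\,dB_i,\tag{2.1}$$

for $i=0,\dots,N-1$, where:

- $S:\mathbb R\to[0,1]$ is nondecreasing and $\lambda$-Lipschitz, with $S(-\infty)=0$ and $S(+\infty)=1$;
- $T$ is the random binary matrix of the topology, and $M_i=\sum_jT_{ij}$;
- the weights $\overline J_{ij}(t)$ are measurable functions with values in $[0,g]$;
- $I\in\mathbb R$ is a uniform input, and the $I_i(t)$ are measurable and locally bounded;
- the $\xi_i$ are independent standard Gaussian variables, and $\theta>0$;
- the $B_i$ are independent Brownian motions, and $\sigma>0$.

We suppose that $T$, $\xi$ and $B$ are independent, and call $(T,\xi)$ the *disorder*. The functions $\overline J_{ij}$ and $I_i$ are deterministic and form the *protocol*. The *homogeneous* protocol is $\overline J_{ij}\equiv g$, $I_i\equiv0$. We write $\mathsf E$ for the expectation at fixed disorder, and $\mathbb E$ for the full expectation.

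Equation (2.1) has the form used in [1], except that the frozen Gaussian randomness is in the inputs rather than in the weights. This keeps all synapses excitatory.

### 2.1 The fractal topology

Let $N=2^\eta$ and $m=2^\mu$, with $1\le\mu\le\eta$. The *blocks of level $k$* are the consecutive groups of $n_k=m2^k$ neurons. If $n_k\ge N$, the only block of level $k$ is the whole network. The distance $\kappa(i,j)$ is the lowest level at which $i$ and $j$ share a block.

The blocks of level $0$, or *modules*, are fully connected without self-connections. At distance $\kappa\ge1$ the density of connections is $E^{-\kappa}$, with $E\ge1$. We consider two versions.

- In the *fixed-count* version [1][2], for each ordered pair of halves of a block of level $\kappa$, exactly $\lfloor n_{\kappa-1}^2E^{-\kappa}\rfloor$ connections are chosen uniformly. Different pairs are independent.
- In the *independent* version, the entries $T_{ij}$ are independent, with mean $E^{-\kappa(i,j)}$.

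We put $s=\log_2E$. For $E>2$, the mean number of connections that a neuron receives from outside its block of level $k$ is at most

$$p_k=\sum_{\kappa>k}n_{\kappa-1}E^{-\kappa}=\frac{m^s}{E-2}\,n_k^{1-s}.\tag{2.2}$$

### 2.2 The initial conditions

We fix $R>0$ and put $L=2R+g$. The initial condition is any random vector in $[-R,R]^N$ that is independent of $B$ given the disorder. Its components may be arbitrarily correlated.

We will often use the *comparison principle*. Suppose that the $i$-th component of the drift is nondecreasing in $V_j$ for all $j\ne i$. Then, at fixed noise, raising the drift or the initial condition raises the solution. Once the noise is subtracted, this is Kamke's theorem for ordinary differential equations [18].

In particular, every solution lies between the solutions $V^\pm$ that start from $V_i(0)=\pm R$. The dependence on the initial conditions is therefore measured by the *memory*

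$$D(t)=\frac1N\sum_i\mathbb E\big[V_i^+(t)-V_i^-(t)\big].$$

Let $\mathrm{Corr}_{ij}(t)$ be the Pearson correlation of $V_i(t)$ and $V_j(t)$ at fixed disorder. We call $\mathcal C_\kappa(t)$ the average of $\mathbb E|\mathrm{Corr}_{ij}(t)|$ over the pairs at distance $\kappa$. The mean rate is $\overline S(t,I)=N^{-1}\sum_i\mathbb E\,S(V_i(t))$.

Unless we say otherwise, the positive constants $C,c$ may depend on $E,\mu,g,\theta,\sigma,\lambda,R$ and on the exponent $a$ below. They never depend on $N$, $t$, $I$, the level, the protocol or the initial condition.

## 3 Correlation structure at arbitrary coupling

**Theorem 1.** *Let $E\ge2\sqrt2$, in either version of the topology. If $E>2\sqrt2$, let $\rho(x)=(2+x)^{-a}$, with any $0<a<\min(s,2)-3/2$. If $E=2\sqrt2$, let $\rho(x)=(\log(2+x))^{-a}$, where $a>0$ is a small enough constant. Then, for every $N$, every protocol, all inputs $I\ne I'$, and all $t\ge1$ and $\kappa\ge1$,*

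$$D(t)\le C\rho(\log t),\qquad \mathcal C_\kappa(t)\le C\big[\rho(2^\kappa)+\rho(\log t)\big],$$

$$|\overline S(t,I)-\overline S(t,I')|\le C\big[\rho(|I-I'|^{-1})+\rho(\log t)\big].$$

The last inequality is the rounding effect: no jump of the mean rate can develop as $N,t\to\infty$. The proof occupies the rest of this section.

### 3.1 Reduction to a single block

Let $\Lambda$ be a block of $n$ neurons. For $i\in\Lambda$ put

$$M_i^\Lambda=\sum_{j\in\Lambda}T_{ij}\ge1,\qquad \Sigma_i^\Lambda=\sum_{j\in\Lambda}T_{ij}\overline J_{ij}(t)S(V_j).$$

We define three kinds of system on $\Lambda$, by changing the synaptic term of (2.1) and keeping the noise.

- The *upper* system $V^{\Lambda,+}$ uses $[\Sigma_i^\Lambda+g(M_i-M_i^\Lambda)]/M_i$ and starts from $R$.
- The *lower* system $V^{\Lambda,-}$ uses $\Sigma_i^\Lambda/M_i$ and starts from $-R$.
- The *isolated* systems $W^\pm(z)$ use $\Sigma_i^\Lambda/M_i^\Lambda$ and start from $\pm R$. In them $\xi$ is replaced by a vector $z\in\mathbb R^\Lambda$.

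If $\Lambda'\subset\Lambda$ are blocks, the comparison principle gives, on $\Lambda'$,

$$V^{\Lambda',-}\le V^{\Lambda,-}\le V\le V^{\Lambda,+}\le V^{\Lambda',+}.\tag{3.1}$$

Let $Z_i(t;z)$ be the solution of (2.1) with no synaptic term, with $z$ in place of $\xi$, started from $0$. At a fixed time $t$ we define

$$X_\Lambda^\pm=\frac1n\sum_{i\in\Lambda}\mathsf E\big[V_i^{\Lambda,\pm}(t)-Z_i(t;\xi)\big],\qquad f^\pm(z)=\frac1n\sum_{i\in\Lambda}\mathsf E\big[W_i^\pm(t;z)-Z_i(t;z)\big].$$

Each bracket equals $\pm Re^{-t}$ plus the synaptic term integrated against $e^{-(t-u)}du$. Hence all these quantities lie in $[-R,R+g]$, an interval of length $L$. Moreover $f^\pm$ are nondecreasing in $z$, and depend on $T$ only through the connections inside $\Lambda$.

Let $\delta_k$ be the average of $\mathbb E[X_\Lambda^+-X_\Lambda^-]$ over the blocks of level $k$. By (3.1), $\delta_k$ is nonincreasing in $k$ and $D(t)\le\delta_k$.

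### 3.2 Relaxation of an isolated block

**Lemma 1.** *There is a constant $C_0$ such that, for every $z$ and every realization of $T$,*

$$f^+(z)-f^-(z)\le\omega_n:=4L\exp\big(-te^{-C_0n}\big).$$

*Proof.* Let $P_{u,v}$ be the transition operators of the isolated system. With $|\cdot|$ the maximum norm, put

$$[\psi]=\sup\{|\psi(x)-\psi(x')|:|x-x'|\le2L\}.$$

Subdividing a segment gives $|\psi(x)-\psi(x')|\le[\psi]\max(1,|x-x'|/L)$.

Two solutions with the same noise, started from $x$ and $x'$, are at distance at most $e^{-h}|x-x'|+(1-e^{-h})g$ after a time $h$. Therefore $[P_{u,u+h}\psi]\le[\psi]$, and

$$|P_{u,u+h}\psi(x)-P_{u,u+h}\psi(x')|\le[\psi]\big(1+e^{-h}|x-x'|/L\big).\tag{3.2}$$

Now let $W,W'$ start at time $u$ from $x,x'$, with $|x-x'|\le2L$. On $[u,u+1]$, the process $W'(v)+(u+1-v)(x-x')$ starts from $x$ and ends at $W'(u+1)$. It solves the equation of $W$ with an additional adapted drift, bounded by $5L$ in each coordinate.

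By Girsanov's theorem, its relative entropy with respect to $W$ is at most $H=25L^2n/(2\sigma^2)$. Two laws with relative entropy at most $H$ are at total variation distance at most $1-\frac12e^{-H}$ [19, Lemma 2.6]. So $W(u+1)$ and $W'(u+1)$ can be coupled to coincide with probability at least $\frac12e^{-H}$.

Under any coupling, their mean distance is at most $3L+2n\sigma$. Applying (3.2) on the event that they differ, we obtain

$$[P_{u,u+1+h}\psi]\le\Big(1-\tfrac12e^{-H}+e^{-h}(3+2n\sigma/L)\Big)[\psi]\le\big(1-\tfrac14e^{-H}\big)[\psi]$$

for $h=Cn$ with $C$ large. We iterate this inequality and take $\psi(x)=x_i$, for which $[\psi]=2L$. ∎

If $n_k\ge N$, the block is already isolated and $\delta_k\le\omega_{n_k}$. We may therefore suppose below that $\Lambda$ has level $k$ and size $n=n_k<N$. We may also suppose that $k$ exceeds a large constant, since $\delta_k\le L$.

### 3.3 Hiding the incoming connections in the disorder

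In this subsection we only assume $E>2$. Let $A=\{i\in\Lambda:M_i>M_i^\Lambda\}$ be the set of neurons reached from outside $\Lambda$, and put

$$q=q_k=16p_k+24\,\frac{\log n}{n},\qquad K=g/\theta .$$

**Lemma 2.** *On an enlarged probability space there is a set $A'\subset\Lambda$, containing each neuron independently with probability $q$, such that $\mathbb P(A\not\subset A')\le n^{-2}$. The set $A'$ and the connections entering $\Lambda$ are jointly independent of $\xi$, $B$ and the connections inside $\Lambda$.*

*Proof.* The number of connections entering $\Lambda$ is a sum of independent binomial or hypergeometric variables, with total mean at most $np_k$. The exponential moments of a hypergeometric variable are at most those of the corresponding binomial [20, Theorem 4]. Hence $\mathbb Ee^{|A|}\le e^{2np_k}$, and $\mathbb P(|A|>nq/8)\le n^{-3}$.

By Chernoff's bound, an independent binomial variable $Q$ with parameters $(n,q)$ satisfies $\mathbb P(Q<nq/8)\le n^{-3}$.

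The law of $A$ is invariant under the permutations of $\Lambda$. So $A$ consists of the first $|A|$ neurons in a uniform ordering of $\Lambda$ that is independent of $|A|$. Let $A'$ consist of the first $Q$. ∎

The synaptic terms of the upper, lower and isolated systems lie in $[0,g]$ and coincide for $i\notin A$. On the event $A\subset A'$, the comparison principle thus gives

$$W^-(\xi-K\mathbf 1_{A'})\le V^{\Lambda,-},\qquad V^{\Lambda,+}\le W^+(\xi+K\mathbf 1_{A'}).$$

Shifting $z_i$ by $K$ changes $Z_i$ by at most $g$. Writing $f=f^-$ and using Lemma 1, we find on the same event

$$X_\Lambda^+\le f(\xi+K\mathbf 1_{A'})+\frac{g|A'|}n+\omega_n,\qquad X_\Lambda^-\ge f(\xi-K\mathbf 1_{A'})-\frac{g|A'|}n.\tag{3.3}$$

The vectors $\xi\pm K\mathbf 1_{A'}$ have laws $\pi_\pm^{\otimes n}$, where $\pi_\pm=(1-q)\mathcal N(0,1)+q\mathcal N(\pm K,1)$.

**Lemma 3.** *If $q\le1/2$ and $q^2e^{K^2}\le1$, the total variation distance $d$ between these two laws satisfies*

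$$d^2\le1-\big(1-\tfrac12q^2e^{K^2}\big)^{2n}\le e^{K^2}nq^2 .$$

*Proof.* The densities of $\pi_\pm$ with respect to $\mathcal N(0,1)$ are $h_\pm(x)=1-q+qe^{\pm Kx-K^2/2}\ge1/2$. Integrating against $\mathcal N(0,1)$,

$$\int\big(\sqrt{h_+}-\sqrt{h_-}\big)^2\le\tfrac12\int(h_+-h_-)^2\le q^2e^{K^2}.$$

So the Hellinger affinity $\int\sqrt{h_+h_-}$ is at least $1-\frac12q^2e^{K^2}$. Affinities multiply over products, and two laws with affinity $\alpha$ satisfy $d^2\le1-\alpha^2$ [19, Lemma 2.3]. ∎

We now take two copies of the disorder and of $A'$, and mark the second with a tilde. We give them the same connections inside $\Lambda$, and hence the same function $f$. We couple the remaining variables so that $\xi+K\mathbf 1_{A'}=\tilde\xi-K\mathbf 1_{\tilde A'}$ with probability $1-d$.

Let $\mathcal G$ be the event that this equality holds, that $A\subset A'$ and that $\tilde A\subset\tilde A'$. Then (3.3) gives

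$$\mathbb P(\mathcal G)\ge1-d-2n^{-2},\qquad \mathbb E\big[(X_\Lambda^+-\tilde X_\Lambda^-)\mathbf 1_{\mathcal G}\big]\le2gq+\omega_n.\tag{3.4}$$

### 3.4 The influence of the rest of the network

We claim that, for $E\ge2\sqrt2$,

$$\delta_k\le C\big[\rho(n_k)+\omega_{n_k}\big].\tag{3.5}$$

**The case $E>2\sqrt2$.** Since $\tilde X_\Lambda^-$ has the law of $X_\Lambda^-$, formula (3.4) and Lemma 3 give

$$\mathbb E[X_\Lambda^+-X_\Lambda^-]\le L\,\mathbb P(\mathcal G^c)+2gq+\omega_n\le Cq\sqrt n+\omega_n .$$

By (2.2), $q\sqrt n\le C(n^{3/2-s}+n^{-1/2}\log n)$, and (3.5) follows.

**The case $E=2\sqrt2$.** Now $nq^2$ is only bounded, and Lemma 3 gives $\mathbb P(\mathcal G)\ge c$ for large $k$, with some $c\in(0,1)$. We use this to gain a fixed factor between two scales.

Let $k=4l$. Let $Y^\pm$ be the average of $X^\pm_{\Lambda'}$ over the blocks $\Lambda'\subset\Lambda$ of level $l$, and let $y^\pm=\mathbb EY^\pm$. By (3.1), $Y^-\le X_\Lambda^-\le X_\Lambda^+\le Y^+$.

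Suppose that we delete all connections of level greater than $3l$. This changes $X^\pm_{\Lambda'}$ only if one of them enters $\Lambda'$, which has probability at most $n_lp_{3l}\le C2^{-l/2}$. After the deletion, $Y^\pm$ is an average of $2^l$ independent bounded variables, one for each block of level $3l$. Hence $\mathbb E|Y^\pm-y^\pm|\le C2^{-l/2}$, and so

$$\mathbb E|X_\Lambda^+-y^+|+\mathbb E|X_\Lambda^--y^-|\le(y^+-y^-)-\mathbb E[X_\Lambda^+-X_\Lambda^-]+C2^{-l/2}.$$

On the other hand,

$$y^+-y^-\le|X_\Lambda^+-y^+|+|\tilde X_\Lambda^--y^-|+(X_\Lambda^+-\tilde X_\Lambda^-).$$

We integrate this inequality over $\mathcal G$, and use (3.4) and the previous bound. The result is

$$\mathbb E[X_\Lambda^+-X_\Lambda^-]\le(1-c)(y^+-y^-)+C2^{-l/2}+\omega_n .$$

Averaging over $\Lambda$ gives, for all $l$ at least equal to a constant $l_0$,

$$\delta_{4l}\le(1-c)\delta_l+C2^{-l/2}+\omega_{n_{4l}}.$$

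Since $\omega_n$ increases with $n$, iteration yields $\delta_k\le C(1-c)^i+\omega_{n_k}/c$ for $k=4^il_0$. As $\delta_k$ is nonincreasing, this proves (3.5) with $a=-\log(1-c)/\log4$.

### 3.5 From blocks to correlations

Given $x\in(0,\infty]$, let $k$ be the largest level with $n_k\le\min\{x,\log t/(2C_0)\}$. If there is none, the corresponding bound of Theorem 1 is trivial. Otherwise $\omega_{n_k}\le4Le^{-\sqrt t}$, and (3.5) gives

$$\delta_k\le C[\rho(x)+\rho(\log t)].\tag{3.6}$$

The choice $x=\infty$ proves the bound on $D(t)$.

Next let $\kappa(i,j)>k$. Write $U_i$ for the lower system of the block of level $k$ containing $i$, and $\Delta_i\le L$ for the difference between its upper and lower systems. Then $V_i=U_i+e_i$, with $0\le e_i\le\Delta_i$. At fixed disorder, $(U_i,\Delta_i)$ and $(U_j,\Delta_j)$ are driven by different Brownian motions and are independent. Therefore

$$\mathrm{Cov}(U_i,U_j)=0,\qquad|\mathrm{Cov}(U_i,e_j)|\le(\sigma+L)\,\mathsf E\Delta_j,\qquad|\mathrm{Cov}(e_i,e_j)|\le L\,\mathsf E\Delta_j .$$

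Given the past up to time $t-h$, the variable $V_i(t)$ is the sum of a constant, a Gaussian variable of variance $\sigma^2(1-e^{-2h})/2$, and a term in $[0,gh]$. A small fixed $h$ thus gives $\mathrm{Var}\,V_i(t)\ge c$. It follows that $|\mathrm{Corr}_{ij}|\le C(\mathsf E\Delta_i+\mathsf E\Delta_j)$, and so

$$\mathcal C_\kappa(t)\le C\delta_k\qquad\text{for all }k<\kappa.\tag{3.7}$$

This inequality holds for every $E$. Together with (3.6) for $x=n_{\kappa-1}$, it proves the second bound.

Finally, $\overline S(t,I)$ differs by at most $\lambda\delta_k$ from the mean rate of the lower systems of level $k$. For one of these, replacing $I$ by $I'$ amounts to shifting at most $n_k$ standard Gaussian variables by $(I'-I)/\theta$. This changes their law by at most $\sqrt{n_k}\,|I-I'|/\theta$ in total variation. Taking $x=|I-I'|^{-1}$ in (3.6) completes the proof of Theorem 1. ∎

For $E>2\sqrt2$, the law of the connections between modules was used only in Lemma 2. The proof of that lemma also applies, with $s=2$, to the undirected networks of [10], which have a fixed number of connections between sibling blocks. So Theorem 1 holds for the dynamics (2.1) on those networks, whatever that number is.

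## 4 Persistence of the initial conditions below the threshold

**Theorem 2.** *Consider the independent version with $2<E<2\sqrt2$, and fix $S,\theta,\sigma,R$ and $I=0$. Fix a large enough module size $m$, and let $g=m$. Then there are sizes $N_j$, protocols and times $t_j\to\infty$ such that $D(t_j)\ge1/(16\lambda)$.*

A block of size $n$ receives signals of strength about $n^{1-s}$ from its neighbors. We will build, inside such a block, a circuit that detects signals of strength $n^{-\gamma}$, with $s-1<\gamma<1/2$. In this section the constants do not depend on $m$ or $g$.

### 4.1 A comparison between input laws

**Lemma 4.** *Let $\nu,\nu'$ be laws on $\mathbb R$, each giving mass at most $n^{-3}$ to the complement of $[-r,r]$. Suppose that $\nu(z,\infty)\le\nu'(z,\infty)$ for $|z|\le r$. If $d\le n$ and $\psi:\mathbb R^d\to[0,1]$ is nondecreasing, then*

$$\int\psi\,d\nu^{\otimes d}\le\int\psi\,d\nu'^{\otimes d}+2n^{-2}.$$

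*Proof.* After projection onto $[-r,r]$, the two laws are stochastically ordered. The projection changes each integral by at most $n^{-2}$. ∎

We will combine this lemma with an elementary bound. Let $\varphi$ be a centered Gaussian density whose variance is bounded below. For bounded $v$ and $|z|=O(\sqrt{\log n})$,

$$\Gamma^{-1}\le\frac{\varphi(z-v)}{\varphi(z)}\le\Gamma,\qquad \Gamma=e^{C\sqrt{\log n}}=n^{o(1)}.\tag{4.1}$$

### 4.2 Relays

We use protocols of the following type. Each neuron $i$ has an integer *date* $d_i\ge1$. Its current $I_i$ and its incoming weights $\overline J_{il}$ are constant on $[d_i-1,d_i)$ and vanish at other times. It listens only to neurons of date $d_i-1$. Its *message* is

$$y_i=\int_{d_i}^{d_i+1}e^{-(d_i+1-t)}S(V_i(t))\,dt .$$

If $V_i(0)=0$, then for $t\ge d_i$

$$V_i(t)=e^{-(t-d_i)}x_i+\theta\xi_i(1-e^{-t})+\sigma\int_{d_i}^te^{-(t-u)}dB_i(u),$$

$$x_i=G_i+o_i+\frac1{M_i}\sum_lT_{il}\overline J_{il}\,y_l .\tag{4.2}$$

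The *offset* $o_i$ is an arbitrary real number, set by the current. The variable $G_i=\sigma\int_0^{d_i}e^{-(d_i-u)}dB_i(u)$ is Gaussian, with variance in $[\sigma^2(1-e^{-2})/2,\sigma^2/2]$.

Thus $y_i=\Psi_i(x_i)$, where $\Psi_i$ is a random nondecreasing $\lambda$-Lipschitz function with limits $0$ and $1-e^{-1}$. The variables $G_i$, the functions $\Psi_i$ and the rows of $T$ are all independent.

A *relay* on a block is a choice of dates, offsets and weights that uses only connections inside the block. The neurons of earliest date are its *ports*, and their values $x_i$ are supplied from outside. The neurons of latest date are its *outputs*. The relay does not use the variables $G_i$ or the rows of $T$ that belong to its ports.

Let $\mathcal A(\nu)$ be the expected average message of the outputs when the port values are independent with law $\nu$, and independent of the randomness used by the relay. It is the integral of a nondecreasing function of the port values, with values in $[0,1]$.

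We write $\nu+u$ for the translate of $\nu$ by $u$. We call $\nu$ *admissible* if it is the law of $G+w$, where $G$ is a centered Gaussian variable with variance in the interval above, and $w\in[0,1]$ is independent of $G$.

### 4.3 Construction of sensitive relays

Since $s<3/2$, we can fix $\gamma\in(s-1,1/2)$ and then $\zeta>0$ such that

$$(1+\zeta)(s-1)+\gamma\zeta<\gamma.\tag{4.3}$$

Let $N_0=m$ and $N_{j+1}=2^{j+2}b_jN_j$, where $b_j$ is the power of two in $[N_j^\zeta,2N_j^\zeta)$. Put

$$\epsilon_j=N_j^{-\gamma},\qquad c_j=\frac12-\sum_{i<j}N_i^{-1},$$

so that $c_j\ge1/4$ for $m\ge8$. Since $\log N_j\ge(1+\zeta)^j\log m$, we have $2^j=N_j^{o(1)}$. Here and below, $o(1)$ tends to zero as $m\to\infty$, uniformly in $j$ and $N$.

**Lemma 5.** *Let $m$ be large enough and $g=m$. For every $j$, every block of size $N_j\le N$, every date $d\ge1$ and every admissible $\nu$, there are a relay on the block and a number $u$ such that:*

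1. *the ports have date $d$, and the outputs have date $d+2^{j+1}-1$;*
2. *the outputs form a fraction $\frac12\prod_{i<j}(1-2^{-i-2})\ge\frac14$ of the block;*
3. *$\mathcal A(\nu+u+\epsilon_j)-\mathcal A(\nu+u)\ge c_j$.*

*Proof.* We argue by induction on $j$. By (2.2), the degree $M_i\ge m-1$ has mean $\overline M\le Cm$ and variance at most $Cm$.

**A single module.** Half of the neurons are ports. The others are outputs, and listen to all the ports with weight $g=m$. We take $u=0$.

Let $\bar y^-$ and $\bar y^+$ be the mean messages of a port under $\nu$ and $\nu+\epsilon_0$. The convolution of $S$ with a Gaussian density has a positive derivative, which is bounded below when the argument and the positive variance stay in compact sets. Hence $\bar y^+-\bar y^-\ge c\epsilon_0$.

In the two cases, $M_i^{-1}\sum_ly_l$ is within $Cm^{-1/2}$ of $m\bar y^\pm/(2\overline M)$ in $L^1$. These two numbers differ by at least $cm^{-\gamma}$, which is much larger than $m^{-1/2}$. We choose the offset of the outputs to be $-g$ times their midpoint.

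As $m\to\infty$, the value $x_i$ of an output then tends in probability to $+\infty$ in one case and to $-\infty$ in the other, uniformly in $\nu$, $d$ and $N$. So $\mathcal A(\nu+\epsilon_0)-\mathcal A(\nu)\to1-e^{-1}>\frac12$.

**The first layer.** Suppose that the lemma holds for $j$. Write $n=N_j$ and $b=b_j$, and take a block of size $N_{j+1}$. Its first sub-block $F$ of size $bn$ consists of $b$ blocks of size $n$. On each of these we place a copy of the relay given by the induction hypothesis for $(d,\nu)$.

Cover $[u,u+\epsilon_j]$ by at most $2\epsilon_j/\epsilon_{j+1}$ consecutive intervals of length $\epsilon_{j+1}$. One of them, say $[u',u'+\epsilon_{j+1}]$, satisfies

$$\mathcal A(\nu+u'+\epsilon_{j+1})-\mathcal A(\nu+u')\ge\beta:=\frac{\epsilon_{j+1}}{8\epsilon_j}=n^{-\gamma\zeta+o(1)}.$$

Give the ports values with law $\nu+u'$, and then raise all these values by $\epsilon_{j+1}$. Let $y^-\le y^+$ be the resulting messages on the set $O$ of all outputs in $F$. The average of $\mathbb E[y_l^+-y_l^-]$ over $O$ is at least $\beta$.

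**The second layer.** Let $\Lambda$ be one of the remaining blocks of size $n$. All pairs in $\Lambda\times F$ are at the same distance $\kappa$. Put $p=|O|E^{-\kappa}/m$. Since $bn/4\le|O|\le m2^{\kappa}\le N_{j+1}$, we have

$$n^{-(1+\zeta)(s-1)-o(1)}\le p\le1 .$$

For $i\in\Lambda$ and $l\in O$, the event $T_{il}=1$ implies $M_i\ge m$. Together with Jensen's inequality, this gives

$$c\,\frac p{|O|}\le\mathbb E\frac{T_{il}}{M_i}\le\frac p{|O|}.\tag{4.4}$$

The ports in $\Lambda$ will have date $d+2^{j+1}$ and will listen to $O$ with weight $1$. Put $w_i(y)=M_i^{-1}\sum_{l\in O}T_{il}y_l\in[0,1]$. Given $y$, the variables $G_i+w_i(y)$ of the ports are independent. Whichever neurons of $\Lambda$ are chosen as ports, they have the same tail function

$$H(z\mid y)=\mathbb P(G_i>z)+\mathbb E\Big[\int_0^{w_i(y)}\varphi(z-v)\,dv\;\Big|\;y\Big],$$

where $\varphi$ is the density of $G_i$. Let $H^\pm(z)=\mathbb EH(z\mid y^\pm)$. The law $\nu'$ with tail function $H^-$ is admissible.

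Let $r=3+3\sigma\sqrt{\log n}$, and use (4.1) for $|z|\le r+1$ and $|v|\le3$. With (4.4), we obtain for such $z$ and for $0\le v\le2$

$$H^+(z)-H^-(z)\ge\frac{cp\beta\,\varphi(z)}\Gamma,\qquad \frac{v\,\varphi(z)}\Gamma\le H^-(z-v)-H^-(z)\le v\,\Gamma\varphi(z).\tag{4.5}$$

The $b$ relays in $F$ are independent. By (4.4), changing the messages of one of them changes $H(z\mid y)$ by at most $\Gamma\varphi(z)p/b$. Put $h=\Gamma^2pb^{-1/2}\log n$. The bounded differences inequality [21] gives

$$\mathbb P\Big(|H(z\mid y^\pm)-H^\pm(z)|>h\varphi(z)/\Gamma\Big)\le2e^{-2\log^2n}.$$

So, outside an event of probability at most $n^{-2}$, none of these deviations occurs on the grid $\epsilon_j\mathbb Z\cap[-r-1,r+1]$.

Since $\gamma<1/2$, the ratio $h/(p\beta)$ is at most a negative power of $n$. By (4.3), so is $\epsilon_j/(p\beta)$. For large $m$ we thus have

$$cp\beta\ge h+\Gamma^2(h+3\epsilon_j),\qquad h+3\epsilon_j\le2.$$

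Outside the exceptional event, (4.5) then gives on the grid

$$H(z\mid y^-)\le H^-(z-h),\qquad H(z\mid y^+)\ge H^-(z-h-3\epsilon_j).$$

Tail functions are nonincreasing. Hence, for all $|z|\le r$,

$$H(z\mid y^-)\le H^-(z-h-\epsilon_j),\qquad H(z\mid y^+)\ge H^-(z-h-2\epsilon_j).\tag{4.6}$$

The right-hand sides are the tail functions of $\nu'+h+\epsilon_j$ and $\nu'+h+2\epsilon_j$.

We place on $\Lambda$ the relay given by the induction hypothesis for $(d+2^{j+1},\nu')$, and call $u''$ its number. Its ports receive the offset $u''-h-\epsilon_j$.

Conditionally on $y^\pm$, the difference between its two mean outputs is always non-negative. By (4.6) and Lemma 4, it is at least $c_j-4n^{-2}$ outside the exceptional event. Its expectation is therefore at least $c_j-5n^{-2}\ge c_{j+1}$.

We do this for every $\Lambda$. The two layers together form a relay, with the ports of the first and the outputs of the second. It satisfies property 3 with the number $u'$. Properties 1 and 2 hold by construction, since $F$ occupies a fraction $2^{-j-2}$ of the block. ∎

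### 4.4 Proof of Theorem 2

Take $N=N_j$, with $j$ so large that $\epsilon_j\le2R/e$. Apply Lemma 5 to the whole network, with $d=1$ and with $\nu$ the law of $G_i$ at that date. Give the ports the offset $u+\epsilon_j/2$ and no synaptic input.

Start the ports from $\pm R$ and all other neurons from $0$. This adds $\pm R/e$ to the port values, so the mean output messages in the two cases differ by at least $1/4$.

The outputs have date $t_j=2^{j+1}$ and form at least a quarter of the network. At time $t_j$, the difference between the two potentials of an output equals the difference between its two values $x_i$. Since $\Psi_i$ is $\lambda$-Lipschitz, the comparison principle gives $D(t_j)\ge1/(16\lambda)$. ∎

## 5 Hysteresis

The protocols of Section 4 are finely tuned. We now show that this is unavoidable: for $E>2$, the area between the upper and lower response curves vanishes at late times.

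**Theorem 3.** *Consider either version of the topology.*

*(i) Let $E>2$ and $0<a<\min(s,2)-1$. For every $N$, every protocol, every interval $\mathcal I$ of length one, and all $t\ge2$ and $\kappa\ge1$,*

$$\int_{\mathcal I}D(t)\,dI\le C(\log t)^{-a},\qquad\int_{\mathcal I}\mathcal C_\kappa(t)\,dI\le C\big[2^{-a\kappa}+(\log t)^{-a}\big].$$

*For the homogeneous protocol, every $I$ outside a countable set satisfies*

$$\lim_{t\to\infty}\sup_ND(t)=0,\qquad\lim_{\kappa\to\infty}\limsup_{t\to\infty}\sup_N\mathcal C_\kappa(t)=0.$$

*(ii) Let $1\le E\le2$, with the homogeneous protocol. Let $\Phi$ be the convolution of $S$ with $\mathcal N(0,\theta^2+\sigma^2/2)$, and suppose that $g\sup\Phi'>1$. Then there are $R,c>0$ and an interval of inputs of positive length on which $\lim_{N\to\infty}D(t)\ge c$ for every $t$.*

*Proof of (i).* We return to the setting of Section 3.3, and replace the sparse change of the inputs by a small uniform one. Let $\varphi$ be the standard Gaussian density and $r=K+3\sqrt{\log n}$. Take $\Gamma$ as in (4.1) for $|z|\le r$ and $|v|\le K$, and put $\varepsilon_k=qK\Gamma^2$. For large $k$ we have $\varepsilon_k\le K$, and for $|z|\le r$

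$$\pi_+(z,\infty)-\mathbb P(\xi_i>z)=q\int_0^K\varphi(z-v)\,dv\le\int_0^{\varepsilon_k}\varphi(z-v)\,dv .$$

So Lemma 4 compares $\pi_+$ with $\mathcal N(\varepsilon_k,1)$. By symmetry it also compares $\mathcal N(-\varepsilon_k,1)$ with $\pi_-$.

Let $F_k(t,I)$ be the average of $\mathbb Ef(\xi)$ over the blocks of level $k$. It is nondecreasing in $I$, with values in $[-R,R+g]$. Shifting every $\xi_i$ by $\varepsilon_k$ is the same as shifting $I$ by $\theta\varepsilon_k$. Hence (3.3) yields

$$\delta_k\le F_k(t,I+\theta\varepsilon_k)-F_k(t,I-\theta\varepsilon_k)+Cq_k+\omega_{n_k}.\tag{5.1}$$

The integral over $I\in\mathbb R$ of the difference on the right is at most $2\theta\varepsilon_kL$. Therefore $\int_{\mathcal I}\delta_k\,dI\le Cn_k^{-a}+\omega_{n_k}$. The two integral bounds follow from (3.7) and the choice of $k$ made in Section 3.5.

For the homogeneous protocol, $F_k(t,I)$ does not depend on $N\ge n_k$. It also has a limit $F_k(I)$ as $t\to\infty$. Indeed, with $\psi(x)=x_i$ and the notation of Lemma 1,

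$$|P_{0,t+u}\psi(x)-P_{0,t}\psi(x)|\le[P_{0,t}\psi]\;\mathsf E\max\big(1,|W(u)-x|/L\big),$$

which tends to zero uniformly in $u$. Thus $f(z)$ converges, and so does its bounded average. From (5.1),

$$\limsup_{t\to\infty}\sup_N\delta_k\le F_k(I+\theta\varepsilon_k)-F_k(I-\theta\varepsilon_k)+Cq_k .$$

By Helly's theorem, a subsequence of the $F_k$ converges pointwise to a nondecreasing function. At each of its points of continuity, the right-hand side tends to zero along the subsequence. We conclude with $D\le\delta_k$ and (3.7). ∎

*Proof of (ii).* This is the usual mean-field argument for graphs of diverging degree [22].

Each level contributes to $M_i$ an independent binomial or hypergeometric variable of mean at least $m/2\ge1$. As in Lemma 2, for fixed $d$,

$$\mathbb P(M_i\le d)\le e^{2d}\,\mathbb Ee^{-2M_i}\le e^{2d-(1-e^{-2})(\eta-\mu)}.$$

Since $1-e^{-2}>\log2$, a union bound shows that $M_*=\min_iM_i\to\infty$ in probability.

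The processes $Z_i=Z_i(\cdot\,;\xi)$ are independent, identically distributed and independent of $T$. Let $u^\pm$ solve

$$\dot u=-u+g\,\mathbb ES(Z_0(t)+u),\qquad u^\pm(0)=\pm R.$$

Then $e(t)=\max_i\mathbb E\big[|V_i^\pm-Z_i-u^\pm|(t)\,\big|\,T\big]$ satisfies

$$e(t)\le g\int_0^t\big(\lambda e(v)+M_*^{-1/2}\big)dv.$$

By Gronwall's lemma, $D(t)\to u^+(t)-u^-(t)$ as $N\to\infty$.

Put $\chi(x)=x-g\Phi(x)$. By hypothesis there are $x_1<x_2$ with $\chi(x_1)>\chi(x_2)$. Let $I$ range over a compact subinterval of $(\chi(x_2),\chi(x_1))$. The functions $x^\pm=I+u^\pm$ solve $\dot x=I-\chi(x)+o(1)$ as $t\to\infty$, with an error that is uniform in $x$ and $I$.

After some time $t_0$ independent of $R$, the velocity is therefore positive at $x_2$ and negative at $x_1$. For large $R$ we have $x^+>x_2$ and $x^-<x_1$ on $[0,t_0]$, and these inequalities then persist. So $u^+-u^-\ge x_2-x_1$ at all times. ∎

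## 6 Conclusion

For excitatory neurons with frozen Gaussian inputs, the fractal topology has two thresholds. Above $E=2$, no bounded choice of weights made independently of the disorder sustains a collective memory over an interval of inputs. From $E=2\sqrt2$ on, none sustains it even at a single input, and distant neurons decorrelate however strong the coupling is. The second value is the one predicted by the equilibrium argument of Imry and Ma, although our proof uses only monotonicity and the randomness of the wiring.

We have proved the sharpness of the second threshold for independent connections, large modules and time-dependent protocols. We do not know whether the homogeneous network has an exceptional input when $2<E<2\sqrt2$, as the equilibrium analogy suggests. We also do not claim that the rates in Theorems 1 and 3 are optimal.

Two hypotheses are essential to the method. Inhibition breaks the comparison principle, and for $\theta=0$ there is no frozen input in which to hide the incoming connections. Whether the disorder of the topology alone produces rounding, as the simulations in [10] suggest, remains open.

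## References

[1] D. Fasoli and O. Faugeras. Correlation structure of stochastic neural networks with generic connectivity matrices. arXiv:1307.2798, 2013.

[2] O. Sporns. Small-world connectivity, motif composition, and complexity of fractal neuronal connections. *BioSystems* 85, 2006.

[3] Y. Imry and S.-K. Ma. Random-field instability of the ordered state of continuous symmetry. *Phys. Rev. Lett.* 35, 1975.

[4] M. Aizenman and J. Wehr. Rounding effects of quenched randomness on first-order phase transitions. *Commun. Math. Phys.* 130, 1990.

[5] M. Cassandro, E. Orlandi and P. Picco. Phase transition in the 1d random field Ising model with long range interaction. *Commun. Math. Phys.* 288, 2009.

[6] J. Ding, F. Huang and J. Maia. Phase transitions in low-dimensional long-range random field Ising models. arXiv:2412.19281, 2024.

[7] A. L. Toom. Stable and attractive trajectories in multicomponent systems. In *Multicomponent Random Systems*, Dekker, 1980.

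[8] C. H. Bennett and G. Grinstein. Role of irreversibility in stabilizing complex and nonergodic behavior in locally interacting discrete systems. *Phys. Rev. Lett.* 55, 1985.

[9] P. Villa Martín, J. A. Bonachela and M. A. Muñoz. Quenched disorder forbids discontinuous transitions in nonequilibrium low-dimensional systems. *Phys. Rev. E* 89, 2014.

[10] P. Villa Martín, P. Moretti and M. A. Muñoz. Rounding of abrupt phase transitions in brain networks. arXiv:1407.7392, 2014.

[11] H. Barghathi and T. Vojta. Random fields at a nonequilibrium phase transition. *Phys. Rev. Lett.* 109, 2012.

[12] Yu. I. Ingster. Some problems of hypothesis testing leading to infinitely divisible distributions. *Math. Methods Statist.* 6, 1997.

[13] S. Chatterjee. A general method for lower bounds on fluctuations of random variables. *Ann. Probab.* 47, 2019.

[14] M. Aizenman and R. Peled. A power-law upper bound on the correlations in the 2D random field Ising model. *Commun. Math. Phys.* 372, 2019.

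[15] M. Aizenman and G. Grimmett. Strict monotonicity for critical points in percolation and ferromagnetic models. *J. Stat. Phys.* 63, 1991.

[16] J. von Neumann. Probabilistic logics and the synthesis of reliable organisms from unreliable components. In *Automata Studies*, Princeton University Press, 1956.

[17] B. S. Cirel'son. Reliable storage of information in a system of locally interacting unreliable elements. In *Lecture Notes in Mathematics* 653, Springer, 1978.

[18] H. L. Smith. *Monotone Dynamical Systems*. American Mathematical Society, 1995.

[19] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[20] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 1963.

[21] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, Cambridge University Press, 1989.

[22] S. Delattre, G. Giacomin and E. Luçon. A note on dynamical models on random graphs and Fokker–Planck equations. *J. Stat. Phys.* 165, 2016.
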